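# Two Tests per Patient: Optimal Adaptive Tropical Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical group testing models a pooled PCR test as a minimum of delayed cycle threshold (Ct) values. Wang, Gabrys, and Vardy showed that $3D+1$ adaptive tests, run in up to $3D+1$ rounds, identify $D$ infected persons among $N$ together with their Ct values. We show that the optimal number of tests is exactly $\min(N,2D)$, and that $D$ rounds suffice to attain it. For large $N$, no smaller number of rounds does. We also address two questions from their paper. For $2\le R<D$ rounds and any limit on the delays, we determine the optimal number of tests up to an absolute constant factor. For delays limited to $\ell$ cycles and unrestricted rounds, we show that the optimum is $D\log_{\ell+2}(N/D)+O(D)$, which removes a factor of four from their bound.

## I. Introduction

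A PCR machine reports how many doubling cycles pass before it detects a virus. The reading of a mixture is essentially that of its strongest ingredient, and a specimen added $\delta$ cycles late behaves as if its Ct value were larger by $\delta$. Wang, Gabrys, and Vardy [WGV23] built *tropical group testing* on these two observations. Their main adaptive result is that the number of tests need not depend on the size of the population: $3D+1$ tests diagnose $D$ patients.

Their protocol uses two tests with opposite delay patterns to point at a suspect. Two different patients can together point at a healthy person, so a third test checks the suspect.

We show that the check is unnecessary. Our protocol keeps a smallest set of suspects that could explain the results, and leaves those suspects *out* of the next test. Whether the suspicion was right or wrong, every two positive tests then prove that one more patient exists. After $D$ such pairs of tests, only one explanation remains.

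### A. Contributions of this paper

Let at most $D$ of $N$ persons be infected. Theorem numbers of [WGV23] refer to the arXiv version.

- We give a protocol with $D$ rounds of two tests each (Theorem 7). The earlier bound was $3D+1$ for both tests and rounds [WGV23, Theorem 40].
  - If nothing is known about the number $d$ of patients, $2d+1$ tests suffice (Corollary 8).
- The protocol is optimal in both respects.
  - Every protocol needs $\min(N,2D)$ tests, or $\min(N,2d+1)$ when $d$ is unknown (Theorem 9).
  - With fewer than $D$ rounds, the number of tests must grow with $\log N$ (Theorem 10).
- For $R$ rounds and maximum delay $\ell$, where $2\le R<D\le N/2$, the optimal number of tests is
$$\Theta\left(D+\frac{D\log(N/D)}{\min\{R,\log(\ell+2)\}}\right)$$
(Theorem 14). This addresses the question in [WGV23, Section IX-A] on trading tests for rounds.
- With maximum delay $\ell$ and unrestricted rounds, the optimum exceeds $D\log_{\ell+2}(N/D)$ by at most $17D$ (Theorem 15). The earlier bound was $4D\lceil\log_\ell N\rceil+1$ [WGV23, Theorem 41], and the removal of the factor $4$ was left open there.

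All protocols are deterministic and recover every Ct value exactly.

### B. Organization of this paper

Section II reviews the model and earlier work. Section III constructs the $2D$-test protocol. Section IV proves the lower bounds. Section V treats limited rounds and limited delays, with one proof deferred to the Appendix. Section VI lists open problems.

## II. Background and Problem Statement

### A. The tropical model

Person $j\in[N]:=\{1,\dots,N\}$ has a Ct value $x_j\in\{0,1,2,\dots\}\cup\{\infty\}$. She is a *patient* if $x_j$ is finite and *healthy* otherwise. A test assigns each person a delay $\delta_j$ from the same alphabet and returns
$$\boldsymbol\delta\odot\boldsymbol x:=\min_j(\delta_j+x_j).$$
The test *contains* $j$ if $\delta_j<\infty$. It is *positive* if its result is finite and *negative* otherwise. An empty minimum is $\infty$, and $\log$ means $\log_2$.

### B. Earlier work

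Besides the bounds quoted above, [WGV23] gives a two-test scheme for $D=1$ and a two-round, four-test protocol for $D=2$ (Theorems 8 and 35 there). These are the first two cases of our Theorem 7. From that paper we borrow the pair of opposite linear delay patterns, the alternative between finding a patient and splitting a pile, and the language of positions.

The later work on this model that we know of is nonadaptive. Kwan and Wang [KW23] construct tropical codes with $O(D^2\log N)$ tests. Paligadu, Johnson, and Aldridge [PJA23] study small error probability without delays. We know of no earlier improvement of the adaptive bounds.

Two other models are close to ours. In *cascaded* group testing [MKB24], a test names the first defective item of an ordered list, and $D$ adaptive tests are optimal. A tropical test can imitate this when an upper bound on the finite Ct values is known, but the model of [WGV23] has no such bound. In *geometric probing*, a convex polygon is recovered from supporting lines [Li88, LB92]. A test with linear delays returns a supporting line of the points $(j,x_j)$. Here, however, we may delete points before probing, and we must also find the points that are not on the convex hull.

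Section V uses two ideas from binary group testing: selector-based two-stage testing [DGV05], and searching in blocks of size about $N/D$ [Hwa72]. We prove the versions that we need.

### C. Problem statement

**Definition 1** ([WGV23]). An *$R$-$(T,N,D)$-tropical protocol* performs at most $R$ rounds of tests, each round chosen from the results of earlier rounds. On every $\boldsymbol x$ with at most $D$ patients, it uses at most $T$ tests, and the results distinguish $\boldsymbol x$ from all other such vectors. It is *within maximum delay $\ell$* if all its finite delays are at most $\ell$.

Throughout, $1\le D\le N$. We write $\ell=\infty$ when delays are unlimited.

## III. Many Infections and Two Tests per Round

We begin with an example. We then describe what the protocol remembers and how one round updates it.

### A. A seven-person example

Let $N=7$, $D=3$, and $\boldsymbol x=(\infty,3,\infty,9,\infty,3,\infty)$.

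Round one uses the delays $j-1$ and $7-j$. Both results are $4$, so
$$\boldsymbol x\ge(4,3,2,1,2,3,4).$$
Equality holds somewhere in $\{1,2,3,4\}$ and somewhere in $\{4,5,6,7\}$. Person $4$ alone could explain both results.

Round two leaves out person $4$ and doubles the delays. Both results are $5$, so
$$\boldsymbol x\ge(5,3,2,1,2,3,5).$$
Equality now holds somewhere in each of $\{1,2\}$, $\{2,3,4\}$, $\{4,5,6\}$, and $\{6,7\}$. The smallest explanation has become $\{2,6\}$.

Round three leaves out persons $2$ and $6$, brings back person $4$, and triples the original delays. Both results are $18$. The bounds for persons $1,3,4,5,7$ rise to $18,12,9,12,18$, so the four old sets force $x_2=x_6=3$. The new bounds are met somewhere in $\{1,3,4\}$ and somewhere in $\{4,5,7\}$. Only one patient remains, hence $x_4=9$.

### B. Chains

The sets in the example have the following structure.

**Definition 2.** A *chain* of length $m\ge0$ is a sequence $I_1,\dots,I_m$ of nonempty subsets of $[N]$ such that $\max I_i\le\min I_{i+1}$ for all $i<m$, and no person lies in three terms of the sequence. A *hitting set* is a set that meets every $I_i$.

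The classical greedy rule for piercing intervals gives two hitting sets. Scan $I_1,\dots,I_m$, and whenever the current set contains no chosen person, choose its largest member. Call the result $G$. Scanning $I_m,\dots,I_1$ and choosing smallest members gives $H$.

**Lemma 3.**

1. Every $g\in G$ is the largest member of a set $I$ of the chain with $I\cap G=\{g\}$. Every $h\in H$ is the smallest member of a set $I$ with $I\cap H=\{h\}$.
2. Every hitting set $Z$ satisfies $2|Z|\ge m$. If equality holds, then $Z=G=H$.

*Proof.* For the first part, let $I$ be the set at which $g$ was chosen. It contains no earlier choice. A later choice comes from a later set that avoids $g$, so it exceeds $g=\max I$. The claim for $H$ is symmetric.

The inequality in the second part holds because each person lies in at most two sets. Under equality, each member of $Z$ lies in exactly two sets and each set contains exactly one member of $Z$. Two sets that share a person $z$ are consecutive, since a set between them would equal $\{z\}$. Hence $Z=\{z_1,\dots,z_{m/2}\}$, where $z_i=\max I_{2i-1}=\min I_{2i}$ and $z_i$ lies in no other set. Both scans choose exactly these persons. ∎

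### C. Positions

**Definition 4.** A *position of level $k$* consists of three things known to the protocol:

- a set $K$ of confirmed patients, with their Ct values;
- an integer $u_j$ for each $j\in U:=[N]\setminus K$;
- a chain $I_1,\dots,I_m$ of subsets of $U$.

A person $j\in U$ is *tight* if $x_j=u_j$. We require the following.

- **(P1)** $x_j\ge u_j$ and $|u_i-u_j|\le k|i-j|$ for all $i,j\in U$.
- **(P2)** Every set of the chain contains a tight person.
- **(P3)** $2|K|+m\ge2k$.

The protocol starts at level $0$, with $K=\emptyset$, $u\equiv0$, and the empty chain.

**Lemma 5.** In a position of level $k$ there are at least $k$ patients. If there are exactly $k$, then they are the members of $K\cup G$, and $x_g=u_g$ for all $g\in G$.

*Proof.* By (P2), the tight persons form a hitting set $Z$. They are patients, and $|K|+|Z|\ge|K|+m/2\ge k$. If there are exactly $k$ patients, then $K\cup Z$ contains them all and $2|Z|=m$. Lemma 3 gives $Z=G$. ∎

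### D. One round raises the level

In a position of level $k$, compute $G$ and $H$ and perform two tests in parallel:
$$a:=\min_{j\in U\setminus G}\bigl(x_j+(k+1)(j-1)\bigr),\qquad
b:=\min_{j\in U\setminus H}\bigl(x_j+(k+1)(N-j)\bigr).\tag{1}$$

**Lemma 6.** If either test in (1) is negative, then $\boldsymbol x$ is determined. Otherwise the results yield a position of level $k+1$.

*Proof.* Suppose $a=\infty$. Then everyone in $U\setminus G$ is healthy. By Lemma 3, each $g\in G$ is the only possible patient in some set of the chain, so she is tight by (P2). This determines $\boldsymbol x$. The case $b=\infty$ is symmetric.

Now let $a$ and $b$ be finite. For $j\in U$ put
$$A_j:=a-(k+1)(j-1),\qquad B_j:=b-(k+1)(N-j),\qquad u'_j:=\max(u_j,A_j,B_j),$$
and let
$$C:=\{g\in G: A_g\ge u_g\}\cup\{h\in H: B_h\ge u_h\}.$$
We record four facts.

**(F1)** On $U$, the difference $A_j-u_j$ is strictly decreasing in $j$ and $B_j-u_j$ is strictly increasing. Moreover $|u'_i-u'_j|\le(k+1)|i-j|$. Both claims follow from (P1).

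**(F2)** We have $x_j\ge A_j$ on $U\setminus G$, with equality at some $w_a\in U\setminus G$. Likewise $x_j\ge B_j$ on $U\setminus H$, with equality at some $w_b\in U\setminus H$. This restates (1).

**(F3)** Every member of $C$ is tight. Indeed, let $g\in G$ satisfy $A_g\ge u_g$, and take the set $I$ given by Lemma 3. Any other $j\in I$ has $j<g$ and $j\notin G$, so $x_j\ge A_j>u_j$. By (P2), $g$ is tight. The argument for $H$ is symmetric.

**(F4)** We have $x_j\ge u'_j$ on $U\setminus C$. Indeed, $x_j\ge A_j$ follows from (F2) if $j\notin G$, and from $A_j<u_j$ if $j\in G\setminus C$. The same holds for $B_j$. In particular, a tight person outside $C$ has $u'_j=u_j$.

Define
$$I_a:=\{j\in U\setminus C:u'_j=A_j\},\qquad I_b:=\{j\in U\setminus C:u'_j=B_j\}.$$
If $w_a\notin C$, then (F2) and (F4) show that $w_a\in I_a$ and $x_{w_a}=u'_{w_a}$. The same holds for $w_b$ and $I_b$. We distinguish two cases.

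*Case one: no $p\in U$ satisfies both $A_p\ge u_p$ and $B_p\ge u_p$.*

Confirm $C$ and use the bounds $u'$ on $U\setminus C$. For every old set $I$ disjoint from $C$, put $I':=\{j\in I:u'_j=u_j\}$. The new chain is $I_a$, then the sets $I'$ in their old order, then $I_b$.

Condition (P1) follows from (F1) and (F4). Since $A_{w_a}=x_{w_a}\ge u_{w_a}$, we have $B_{w_a}<u_{w_a}$. Together with $w_a\notin G$, this gives $w_a\notin C$. Similarly $w_b\notin C$. By (F4), each $I'$ retains the tight persons of $I$. So (P2) holds, and all the new sets are nonempty.

Next we check the order. The difference $A_j-u_j$ is nonnegative on $I_a$, nonpositive on each $I'$, and negative on $I_b$. By (F1), no member of $I_a$ exceeds a member of a later set, and $I_a\cap I_b=\emptyset$. Symmetrically, no member of an $I'$ exceeds a member of $I_b$.

Suppose a person $p$ lies in three of the new sets. By symmetry, assume that $p\in I_a\cap I'\cap J'$, where $I$ precedes $J$ in the old chain. Then $p=\max I$. Some $g\in G$ lies in $I$, and $g\le p$ gives $A_g\ge u_g$ by (F1). Thus $g\in C\cap I$, a contradiction. The new sequence is therefore a chain.

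Finally, at most $2|C|$ old sets meet $C$. The new length is at least $m-2|C|+2$, which gives (P3) at level $k+1$.

*Case two: some $p\in U$ satisfies both $A_p\ge u_p$ and $B_p\ge u_p$.*

By (F1), $u'_j>u_j$ for every $j\ne p$. By (F4), all tight persons lie in $C\cup\{p\}$. If $C$ is a hitting set, let $Z:=C$. Otherwise (P2) forces $p$ to be tight, and we let $Z:=C\cup\{p\}$. Either way, $Z$ is a known hitting set of tight persons.

If $2|Z|>m$, confirm $Z$, keep the bounds $u$, and use the empty chain. The even number $2|K\cup Z|$ exceeds $2|K|+m\ge2k$, so it is at least $2k+2$. This is a position of level $k+1$.

If $2|Z|=m$, then $Z=G=H$ by Lemma 3. If $p\in Z$, then $p\in G$ and hence $p\in C$. So $Z=C$, and it follows that $w_a,w_b\notin C$. Confirm $C$, use the bounds $u'$, and take the sequence $I_a,I_b$. It is a chain because $A_j-B_j$ is strictly decreasing, nonnegative on $I_a$, and nonpositive on $I_b$. Conditions (P1) and (P2) hold as before, and $2|K\cup C|+2=2|K|+m+2\ge2k+2$. ∎

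### E. $2D$ tests in $D$ rounds

**Theorem 7** (Two tests per patient). For all $N$ and $D$ there is a $D$-$(2D,N,D)$-tropical protocol within maximum delay $D(N-1)$.

*Proof.* Start at level $0$ and perform (1) for $k=0,1,\dots,D-1$. If a test is negative, Lemma 6 determines $\boldsymbol x$ and we stop. Otherwise we reach level $D$. There are at most $D$ patients, so Lemma 5 determines $\boldsymbol x$. ∎

**Corollary 8** (Unknown number of patients). There is a protocol that determines every $\boldsymbol x$ and uses at most $2d+1$ tests when there are $d$ patients.

*Proof.* Repeat (1), performing $a$ before $b$, until a test is negative. If this has not happened within $2d$ tests, we are at level $d$. By Lemma 5 all patients lie in $K\cup G$, so the next test is negative. ∎

## IV. Adversaries and Lower Bounds

The first two bounds of this section rest on one observation.

> **(M)** Suppose a healthy person has not been contained in any negative test. Giving her a finite Ct value larger than all finite results so far changes none of the results.

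### A. No test can be saved

**Theorem 9.** Every $R$-$(T,N,D)$-tropical protocol has $T\ge\min(N,2D)$. A protocol that determines every $\boldsymbol x$ uses at least $\min(N,2d+1)$ tests on some input with at most $d$ patients.

*Proof.* An adversary answers the tests one at a time. Each person is *free*, *cleared*, *committed*, or a member of an *open pair*. Committed persons and members of open pairs carry finite values. Initially everyone is free. Let $c$ count the committed persons and $o$ the open pairs.

A *scenario* infects the committed persons and one member of each open pair, with the values they carry, and nobody else. The adversary maintains three invariants:

- $c+o\le D$;
- every scenario agrees with all answers so far;
- only cleared persons have been contained in negative tests.

It answers a test $\boldsymbol\delta$ by the first rule that applies.

1. *The test contains someone who carries a value.* Among these persons, choose $j$ that minimizes value plus delay, and answer that minimum. If $j$ is in an open pair, commit her and set her partner free.
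2. *The test contains two free persons $p,q$, and $c+o<D$.* Answer a large integer $y$, and open the pair $\{p,q\}$ with values $y-\delta_p$ and $y-\delta_q$. Choose $y$ so that both values are nonnegative and exceed all earlier finite answers.
3. *Otherwise,* answer $\infty$ and clear the free persons in the test.

Each rule preserves the invariants; for rule 2 this uses (M). When the protocol stops we must have $o=0$, since otherwise two scenarios remain. Each committed person has used one test under rule 2 and one under rule 1, and these tests are distinct for distinct persons. So $c=D$ implies $T\ge2D$.

If $c<D$, then by (M) nobody is free. The sum $c+o$ never decreases, so it was always below $D$. Hence each use of rule 3 cleared at most one person, and $T\ge2c+(N-c)\ge N$.

For the second claim, run the same adversary with $d$ in place of $D$. Now (M) shows that nobody is free at the end, whatever $c$ is. If $c<d$ or $c=N$, at least $N$ tests were used, as above. If $c=d<N$, someone was cleared, so at least $2d+1$ tests were used. ∎

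Individual testing takes $N$ tests in one round. Theorems 7 and 9 therefore show that **the optimal number of tests is exactly $\min(N,2D)$.**

### B. No round can be saved

The next proof applies, once per round, a standard union-counting argument for superimposed codes (cf. [DR83]).

**Theorem 10.** If $1\le R<D$, every $R$-$(T,N,D)$-tropical protocol satisfies
$$T\ge\max\Bigl\{1,\frac{D-1-R}{R}\Bigr\}\log\frac{N}{D-1}\ \ge\ \frac{D}{3R}\log\frac ND.$$

*Proof.* Let $E:=D-1-R$. We build an input round by round, starting with everyone healthy. After round $i$ we keep a set $W_i$ of healthy persons who have been in no negative test, with $W_0=[N]$.

Suppose round $i$ has $t_i$ tests, and put $s_i:=1+\lfloor Et_i/T\rfloor$. Assume first that $W_{i-1}\ne\emptyset$. For $j\in W_{i-1}$, let $S_j$ be the set of tests of this round that contain $j$. Each tuple $(j_1,\dots,j_{s_i})\in W_{i-1}^{s_i}$ has a union $S_{j_1}\cup\dots\cup S_{j_{s_i}}$. Some set $V$ is the union for at least $2^{-t_i}|W_{i-1}|^{s_i}$ tuples. All entries of these tuples lie in
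$$X:=\{j\in W_{i-1}:S_j\subseteq V\},$$
so $|X|\ge2^{-t_i/s_i}|W_{i-1}|$.

Infect the entries of one such tuple as in (M). The earlier results, and hence the tests of round $i$, are unchanged. Every test in $V$ is now positive, so we may take $W_i$ to be $X$ without the new patients. Thus
$$|W_i|\ge2^{-t_i/s_i}|W_{i-1}|-s_i.\tag{2}$$
If $W_{i-1}=\emptyset$, we infect nobody and take $W_i=\emptyset$, and (2) still holds.

The input always has at most $D-1$ patients. Indeed, if this holds before round $i$, then the protocol obeys its budget, so $t_1+\dots+t_i\le T$. This gives $s_1+\dots+s_i\le R+E=D-1$.

By (M), $W_R$ must be empty, as otherwise one more patient could be added unnoticed. Iterating (2) gives $0\ge N2^{-\sum_it_i/s_i}-(D-1)$, that is,
$$\sum_{i=1}^R\frac{t_i}{s_i}\ge\log\frac N{D-1}.$$
The left side is at most $T$. If $E>0$, it is also at most $RT/E$, because $s_i>Et_i/T$. This proves the first inequality. For the second, note that $1\ge D/(3R)$ if $D\le3R$, and $E\ge D-2R\ge D/3$ otherwise. ∎

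In particular, if $N>(D-1)4^D$, then a protocol with $2D$ tests needs all $D$ rounds.

### C. The counting bound

**Proposition 11.** Within a finite maximum delay $\ell$, every protocol has $T\ge D\log_{\ell+2}(N/D)$.

*Proof.* There are $\binom ND\ge(N/D)^D$ vectors in $\{0,\infty\}^N$ with $D$ patients. On these, each test has at most $\ell+2$ possible results. ∎

## V. Few Rounds and Short Delays

This section matches the bounds of Section IV when rounds or delays are scarce. A *pile* is a set of persons known to contain a patient. We first prepare two one-round procedures.

### A. Probing a pile

The first is a digit-by-digit form of the find-or-split step in [WGV23, Section VIII].

**Lemma 12** (Probe). Let $P$ be a pile and $1\le\ell<\infty$. One round of $1+2\lceil\log_{\ell+1}|P|\rceil$ tests within maximum delay $\ell$ either finds a patient of $P$ with her Ct value, or finds two disjoint piles inside $P$.

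*Proof.* Give the members of $P$ distinct words $w(j)$ of length $\lceil\log_{\ell+1}|P|\rceil$ over $\{0,\dots,\ell\}$. Measure $\mu:=\min_{j\in P}x_j$ and, for each position $i$,
$$a_i:=\min_{j\in P}\bigl(x_j+w_i(j)\bigr),\qquad b_i:=\min_{j\in P}\bigl(x_j+\ell-w_i(j)\bigr).$$
Put $\alpha_i:=a_i-\mu$ and $\beta_i:=\ell-b_i+\mu$. A person $z\in P$ with $x_z=\mu$ satisfies $\alpha_i\le w_i(z)\le\beta_i$. If $\alpha_i=\beta_i$ for all $i$, this identifies $z$.

Otherwise $\alpha_i<\beta_i$ for some $i$. A person who attains $a_i$ has $w_i\le\alpha_i$, and a person who attains $b_i$ has $w_i\ge\beta_i$. These two conditions define the two piles. ∎

### B. Sieving a population

The second is a variant of the selector method of [DGV05]. It also makes progress when there are too many patients to narrow down.

**Lemma 13** (Sieve). Let $\sigma,g\ge1$ and $v\ge0$ be integers, and let $W$ be a set of at most $2\sigma2^vg$ persons. One round of $11\sigma(v+2)$ tests within maximum delay $0$ finds one of the following:

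- $\sigma$ disjoint piles inside $W$;
- a set $W'\subseteq W$ of size at most $2\sigma g$ that contains all patients of $W$.

*Proof.* Divide $W$ into $M:=2\sigma2^v$ groups, possibly empty, of size at most $g$. A uniformly random map $[M]\to[11\sigma]$ sends a fixed set of $2\sigma$ groups to at most $\sigma$ values with probability at most
$$\binom{11\sigma}{\sigma}11^{-2\sigma}\le(e/11)^\sigma<4^{-\sigma}.$$
The number of such sets is at most $(e2^v)^{2\sigma}<4^{\sigma(v+2)}$. By the union bound, there are $v+2$ maps such that every set of $2\sigma$ groups takes more than $\sigma$ values under at least one of them.

For each of these maps and each value, test the union of the groups sent to that value. A group *survives* if all its $v+2$ tests are positive. If at least $2\sigma$ groups survive, some map has more than $\sigma$ positive tests, and their pools are disjoint piles. Otherwise let $W'$ be the union of the surviving groups. ∎

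### C. Trading rounds and delays for tests

**Theorem 14** (Tests, rounds, and delays). Let $2\le R<D\le N/2$ and $0\le\ell\le\infty$. The least $T$ for which there is an $R$-$(T,N,D)$-tropical protocol within maximum delay $\ell$ is
$$\Theta\left(D+\frac{D\log(N/D)}{\min\{R,\log(\ell+2)\}}\right),$$
where the implied constants are absolute.

*Proof.* The lower bound combines Theorem 9, Theorem 10, and Proposition 11. For the upper bound, write $L:=\log(N/D)$.

If $R\le3$ or $\ell=0$, it suffices to use $O(D+DL)$ tests in two rounds. Sieve $[N]$ with $\sigma=D+1$, $g=1$, and $v=\lceil L\rceil$. There cannot be $D+1$ disjoint piles, so at most $2D+2$ candidates remain. Test them individually.

Now let $R\ge4$ and $\ell\ge1$. Put
$$r:=\Bigl\lfloor\min\Bigl\{\frac{R-1}3,\log(\ell+1)\Bigr\}\Bigr\rfloor,\qquad
s:=\Bigl\lceil\frac Dr\Bigr\rceil,\qquad
v:=\Bigl\lceil\frac{\log(N/s)}r\Bigr\rceil.$$
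Then $1\le r\le D$ and $r\ge\frac16\min\{R,\log(\ell+2)\}$. Also $s\le2D/r$, $\log(N/s)\le L+r$, and $v\le L/r+2$.

*The protocol.* We maintain the set $W$ of undiagnosed persons, a family of disjoint piles in $W$, and a counter $i$ with $|W|\le4s2^{vi}$. Initially $W=[N]$, the family is empty, and $i=r$. While $i\ge1$, each round does one of the following.

- If there are at least $s$ piles, probe them all within maximum delay $2^r-1\le\ell$. A pile that splits is replaced by the two new piles. A pile in which a patient is found is dropped from the family, and that patient is removed from $W$.
- If there are fewer than $s$ piles, sieve $W$ with $\sigma=2s$ and $g=2^{v(i-1)}$. If the sieve returns $2s$ piles, they replace the family. Otherwise replace $W$ by $W'$, intersect each pile with $W'$, and decrease $i$ by one.

When $i=0$, test the at most $4s$ members of $W$ individually.

*Rounds.* Let $\Phi$ be the number of piles plus twice the number of patients found. Always $\Phi\le2D$. Each probe raises $\Phi$ by one, and a round that decreases $i$ leaves it unchanged. Every other round of the loop raises $\Phi$ by at least $s$. So there are at most $2D/s+r+1\le3r+1\le R$ rounds, and at most $2D$ probes.

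*Tests.* The sieves cost at most $3r\cdot22s(v+2)\le132D(L/r+4)$. A probing round handles at least $s$ disjoint piles. By concavity, the average of $\log|P|$ over them is at most $\log(N/s)\le L+r$. Hence the probes cost at most $2D(5+2L/r)$ in all. The last round costs at most $4D$. The total is $O(D+DL/r)$. ∎

When rounds are unrestricted, the counting bound is attained including its leading constant. The proof is in the Appendix.

**Theorem 15** (Short delays, many rounds). Let $0\le\ell<\infty$. With no limit on the number of rounds, the least number $T$ of tests within maximum delay $\ell$ satisfies
$$D\log_{\ell+2}\frac ND\ \le\ T\ \le\ D\log_{\ell+2}\frac ND+17D.$$

We have not optimized the constant $17$. For $\ell\ge2$, the upper bound is below $4D\lceil\log_\ell N\rceil+1$ whenever $\log_\ell N\ge6$.

## VI. Discussion

### A. Open problems

Theorem 7 uses delays up to $D(N-1)$, whereas the $(3D+1)$-test protocol of [WGV23] needs delays only up to $N$. What is the smallest maximum delay that permits $2D$ tests?

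Theorem 14 covers $2\le R<D$, and Theorem 15 allows any number of rounds. Do $D$ rounds suffice for $O(D+D\log_{\ell+2}(N/D))$ tests for every $\ell$?

### B. Bounded Ct values

Theorems 9 and 10 use the fact that the model allows arbitrarily large finite Ct values. A known bound on those values can make the problem easier, as the comparison with cascaded testing shows. Our protocols need no such bound and remain valid when one is imposed.

## Appendix: Searching with Rare Checks (Proof of Theorem 15)

Let $q:=\ell+2$. We run a $q$-ary search as if the pile held a single patient, and investigate only when the search fails. A failure reveals two small piles, and their smallness pays for the tests spent. To notice failures early enough, we avoid labels with long runs of $\infty$.

### A. Admissible words

Call a word over $\{0,\dots,\ell,\infty\}$ *admissible* if, for every $t\ge1$, position $t$ is immediately followed by at most $\lfloor t/2\rfloor+2$ consecutive letters $\infty$. Among the words of any given length, the inadmissible fraction is at most
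$$\sum_{t\ge1}2^{-\lfloor t/2\rfloor-3}<\frac12.$$

The *height* of a pile $P$ is $\lceil\log_q(2|P|)\rceil$. A pile of height $h$ can thus be labeled with distinct admissible words of length $h$. For an integer $n\ge0$, a pile of at most $q^n$ persons has height at most $n+1$.

**Lemma 16.** Given a pile $P$ of height $h$, we can achieve one of the following within maximum delay $\ell$:

- find a patient of $P$ and her Ct value, using at most $h+2$ tests;
- find two disjoint piles inside $P$, of heights $h'$ and $h''$, using at most $2h-h'-h''+11$ tests.

*Proof.* Label $P$ with distinct admissible words $w(j)$ of length $h$. Measure $\mu:=\min_{j\in P}x_j$ and put $P_0:=P$. In step $i=1,2,\dots$, measure
$$c_i:=\min_{j\in P_{i-1}}\bigl(x_j+w_i(j)\bigr)\ge\mu.$$
Let $e_i:=c_i-\mu$ if this is at most $\ell$, and $e_i:=\infty$ otherwise. Put
$$P_i:=\{j\in P_{i-1}:w_i(j)=e_i\},$$
so that $|P_i|\le q^{h-i}$. Stop at the first step $f$ with $P_f=\emptyset$ or $f=h$. If $P_f$ is nonempty, test its only member. A positive result gives the first outcome.

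Assume from now on that $P_f$ contains no patient. We use the following observation.

> **(∗)** If step $i$ is negative, then $e_i=\infty$, and $P_i$ has the same patients as $P_{i-1}$.

By (∗), some step is positive. Let $t$ be the last one. Then $P_{t-1}$ is a pile, while $P_t$ contains no patient. Since $P_{f-1}\ne\emptyset$, the word $e_1\cdots e_{f-1}$ is a prefix of an admissible word. Hence $f-1-t\le t/2+2$.

Spend one more test on $\mu':=\min_{j\in P_{t-1}}x_j$. The number of tests used is at most
$$f+3\le3t/2+6.\tag{3}$$

*Case one: $\mu'=\mu$.* Let $y\in P_{t-1}$ attain $c_t$, and let $z\in P_{t-1}$ have $x_z=\mu$. Then $w_t(y)\le c_t-\mu\le w_t(z)$, which implies $w_t(y)\le e_t\le w_t(z)$. Both inequalities in the latter are strict, because $P_t$ contains no patient. So the conditions $w_t<e_t$ and $w_t>e_t$ define two disjoint piles in $P_{t-1}$, each of height at most $h-t+2$. The allowance $2h-h'-h''+11$ is at least $2t+7$, which covers (3).

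*Case two: $\mu'>\mu$.* By (∗), some step before $t$ is positive. Let $s$ be the last such step. Then $P_s$ has the same patients as $P_{t-1}$, and all of them have Ct values above $\mu$.

Let $y\in P_{s-1}$ attain $c_s$. If $y\in P_s$, then $e_s=w_s(y)$ is finite, so $x_y=c_s-e_s=\mu$, a contradiction. Therefore $P_{s-1}\setminus P_s$ and $P_{t-1}$ are disjoint piles. Their heights are at most $h-s+2$ and $h-t+2$, so the allowance is at least $s+t+7$.

Admissibility gives $t-1-s\le s/2+2$. By (3), the number of tests is at most $t+3s/4+15/2<s+t+8$. It is an integer, so it is within the allowance. ∎

### B. Counting the tests

*Proof of Theorem 15.* The lower bound is Proposition 11. For the upper bound, divide the population into $D$ blocks of size at most $\lceil N/D\rceil$. Every pile inside a block has height at most
$$h_0:=\bigl\lceil\log_q(2\lceil N/D\rceil)\bigr\rceil\le\log_q(N/D)+3.$$

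To *process* a pile, apply Lemma 16, and if two piles result, process both. This terminates because the piles get smaller. We claim that if processing a pile of height $h\le h_0$ finds $n$ patients, then it uses at most
$$h+2+(n-1)(h_0+13)$$
tests. This is clear if the pile does not split. If it does, induction bounds the cost by
$$(2h-h'-h''+11)+(h'+2)+(h''+2)+(n-2)(h_0+13).$$
This equals $2h+15+(n-2)(h_0+13)$, and the claim follows from $h\le h_0$.

Now treat the blocks in turn. Test all members of the block who have not been identified as patients. If the result is positive, process them as a pile and repeat. If it is negative, move to the next block.

An iteration that finds $n\ge1$ patients costs at most $n(h_0+13)$ tests, including its opening test. Each block ends with one negative test. The total is at most
$$D(h_0+13)+D\le D\log_q(N/D)+17D.\qquad∎$$
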